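# Rewriting singular restrictions so that the Wald test has correct size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald statistic for $q$ polynomial restrictions can diverge under the null hypothesis. We show that this can be cured by rewriting the restrictions. Suppose that the null set has codimension at least $q$, or that the model has $q-1$ parameters that do not enter the restrictions. Then there are $q$ polynomials with the same zeros for which the ordinary Wald test, with the ordinary $\chi^2_q$ critical value, has correct asymptotic size. This holds uniformly over singular and nearly singular points, and local power at regular points is unchanged. The transformation must in general be singular: we characterize the hypotheses for which every nonsingular transformation leaves the size equal to one.

## 1. The set-up and an example

Consider the hypothesis
$$H_0:\ g(\theta)=0,\qquad \theta\in\mathbb R^p,\quad g=(g_1,\dots,g_q)',\quad q\le p .$$
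Write $Df$ for the Jacobian of a map $f$, and $G=Dg$. Let $Z=\{g=0\}$, and let $\delta(\theta)$ be the Euclidean distance from $\theta$ to $Z$. A point of $Z$ is *regular* if $G$ has rank $q$ there. The other points of $Z$ are *singular* and form the set $Z_s$.

Fix a compact set $\Theta\subset\mathbb R^p$ that meets $Z$, and a compact set $\mathcal V$ of positive definite matrices. To study size we let the true value move with the sample size, as in Andrews and Guggenberger (2010).

**Assumption 1.** *The true values $\theta_T\in\Theta$ are non-random. As $T\to\infty$ through some infinite set of integers, the estimators satisfy, for some $V\in\mathcal V$,*
$$Y_T=\sqrt T(\hat\theta_T-\theta_T)\to_d Y\sim N(0,V),\qquad \hat V_T\to_p V .$$

We call $(\theta_T,\hat\theta_T,\hat V_T)$ a *sequence*, and a *null sequence* if every $\theta_T$ lies in $Z$.

**Assumption 2.** *The $g_i$ are polynomials, and $G$ has rank $q$ almost everywhere.*

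The Wald statistic for restrictions $f$ is
$$W_T(f)=T f'\,[Df\,\hat V_T\,Df']^{-1}f=T\inf\{v'\hat V_T^{-1}v:\ Df\,v=f\},\tag{1}$$
with $f$ and $Df$ evaluated at $\hat\theta_T$. When the inverse does not exist, the second expression is the definition, with $\inf\emptyset=\infty$. The asymptotic size at the critical value $c$ is
$$\mathrm{Sz}(f,c)=\sup_{\text{null sequences}}\ \limsup_T\ \Pr[W_T(f)>c].$$
This bounds the limit of the maximal null rejection probability in any model in which Assumption 1 holds uniformly. Our negative results specify only $\theta_T$, so they apply in every such model.

Throughout, $t=T^{-1/2}$, and $c_\alpha$ is the $1-\alpha$ quantile of $\chi^2_q$. We write $X_T\asymp_p a_T$ when both $X_T/a_T$ and $a_T/X_T$ are $O_p(1)$.

**Example 1. Three indirect effects.**

*Two treatments affect a mediator with coefficients $x,z$, and the mediator affects two outcomes with coefficients $y,w$. There are two further paths, with effects $a_1b_1$ and $a_2b_2$. The hypothesis that three total indirect effects vanish has $p=8$ and*
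$$g=(xy,\ \ xw+a_1b_1,\ \ yz+a_2b_2)'.$$
*Let $\theta_T$ have $z=w=s$ and all other coordinates zero, where $s\le1$ and $s/t\to\infty$. For $\xi=(zw,-yz,-xw)'$ we have*
$$\xi'g=-xyzw-yza_1b_1-xwa_2b_2,$$
*and the entries of $G'\xi$ that correspond to $x$ and $y$ vanish identically. Hence, at $\hat\theta_T$,*
$$|\xi'g|\asymp_p s^2t^2,\qquad |G'\xi|=O_p(st^2),\qquad |g|\,|\xi|=O_p(s^3t).\tag{2}$$
*The Cauchy–Schwarz inequality gives $W_T(g)\ge T(\xi'g)^2/(\xi'G\hat V_TG'\xi)$. At the fixed null point $s=1$, the statistic therefore grows at least as fast as $T$.*

Without the two further paths this is the example of Dufour, Renault and Zinde-Walsh (2019). These authors (2013, 2019, 2025) discovered the divergence, related it to a rank condition on the leading terms of $G$, and derived limit laws at fixed null points and bounds for a single restriction. Their rank condition is not used here. Other singular limit laws are in Gaffke et al. (1999, 2002) and in Drton and Xiao (2016), who point to the choice of constraints as an issue when there are several.

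The aim stated in Dufour et al. (2013) is to obtain valid inference without modifying the statistic. They note that testing the single restriction $|g|^2=0$ avoids divergence, at a possible cost in power. The other remedies change the statistic. They use regularization (Lütkepohl and Burda, 1997; Dufour and Valéry, 2016), minimum distance (Andrews and Mikusheva, 2016; Bei and Navjeevan, 2026) or incomplete U-statistics (Sturma et al., 2024).

It is well known that the value of $W_T$ in a given sample depends on how the hypothesis is written (Gregory and Veall, 1985; Lafontaine and White, 1986). Phillips and Park (1988) used this freedom to improve the $\chi^2$ approximation at regular points. We ask whether one formulation, chosen in advance and independent of $T$, can make the test valid over the whole null hypothesis while retaining its regular local power. It can, under the following condition.

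**Assumption 3.** *Either (a) $\dim Z\le p-q$, or (b) at least $q-1$ coordinates of $\theta$ do not appear in $g$.*

Example 1 satisfies (a). A single restriction always satisfies (b). Any hypothesis can be brought under (b) by appending $q-1$ other jointly estimated parameters to $\theta$, such as intercepts or variances, or if necessary the means of simulated noise.

Section 2 determines what nonsingular transformations of $g$ can achieve. Section 3 contains the main result, Theorem 2. Proofs are in Section 4.

## 2. Nonsingular transformations and the bounded ridge ratio (BRR) property

A *nonsingular transformation* replaces $g$ by $Ag$, where $A(\theta)$ is a $q\times q$ matrix that is continuously differentiable and invertible on a neighborhood of $\Theta$. A constant $A$ leaves $W_T$ unchanged. A non-constant $A$ can change even its order of magnitude.

It will be enough to consider the matrices
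$$A_B(\theta)=(1+|\theta|^2)I_q+B_0+\sum_{i=1}^p\theta_iB_i,\qquad B=(B_0,\dots,B_p),\quad \sum_{i=0}^p\|B_i\|^2<1.\tag{3}$$
They are invertible on all of $\mathbb R^p$, by the Cauchy–Schwarz inequality. We compare the resulting statistics with
$$R_T(f)=Tf'\,[Df\,Df'+|f|^2I_q]^{-1}f=T\min_v\Big\{|v|^2+\frac{|f-Df\,v|^2}{|f|^2}\Big\},\tag{4}$$
evaluated at $\hat\theta_T$. The ridge term $|f|^2$ is the one used in the Levenberg–Marquardt algorithm by Yamashita and Fukushima (2001).

**Proposition 1.** *Let $f$ be a semialgebraic map into $\mathbb R^q$ that is $C^1$ and non-zero outside the zero set of some non-zero polynomial, for example $f=g$.*

*(a) For every nonsingular transformation $A$ there is a constant $C$ such that, along every sequence, $R_T(f)\le C\,W_T(Af)$ with probability tending to one.*

*(b) Under Assumption 3(a), almost every $B$ has the following property. Along every null sequence, $D(A_Bf)(\hat\theta_T)$ has rank $q$ with probability tending to one, and $W_T(A_Bf)=O_p(1)\,R_T(f)$.*

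Thus a single generic matrix attains the smallest possible order of magnitude along all null sequences at once. At a fixed null point this order is always bounded.

**Proposition 2.** *If $\theta_T=\bar\theta\in Z$ for all $T$, then $R_T(g)=O_p(1)$.*

For moving points there is an algebraic criterion. For a polynomial $\phi$, let $\|\phi\|_{\theta,s}$ be the Euclidean norm of the coefficient vector of $u\mapsto\phi(\theta+su)$. Define the polynomials
$$\nu=g'\,\mathrm{adj}(GG'+|g|^2I_q)\,g,\qquad \Delta=\det(GG'+|g|^2I_q).$$

**Definition (BRR).** *The restrictions have a bounded ridge ratio if there is a constant $C$ such that*
$$\|\nu\|_{\theta,s}\le C\,s^2\,\|\Delta\|_{\theta,s}\qquad\text{for all }\theta\in Z\cap\Theta,\ 0<s\le1.\tag{5}$$

The property does not involve the covariance matrix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and in (a) and (b) also Assumption 3(a).*

*(a) For almost every $B$, $W_T(A_Bg)=O_p(1)$ at every fixed null point.*

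*(b) If BRR holds, then for almost every $B$, $\mathrm{Sz}(A_Bg,c)\to0$ as $c\to\infty$.*

*(c) If BRR fails, there are null values $\theta_T$ along which $W_T(Ag)\to_p\infty$ for every nonsingular transformation $A$. In particular, $\mathrm{Sz}(Ag,c)=1$ for all $A$ and all $c$.*

Part (c) has the form of the impossibility theorems of Dufour (1997). Here, however, $\theta$ is identified and its estimator is uniformly asymptotically normal.

**Corollary to Theorem 1.** *Suppose that the $g_i$ are homogeneous of a common degree and that $\Theta$ contains a neighborhood of $0$. If $W_T(g)$ fails to be $O_p(1)$ along some null sequence, then $\mathrm{Sz}(Ag,c)=1$ for every nonsingular transformation $A$ and every $c$.*

Tetrads, minors of a given order and sums of path products of a given length are restrictions of this type.

**Example 2 (Example 1 continued). Bounded at every null point, with size one.**

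*By (2) and the Cauchy–Schwarz inequality,*
$$R_T(g)\ge \frac{T(\xi'g)^2}{|G'\xi|^2+|g|^2|\xi|^2},$$
*which is at least of order $s^2/(t^2+s^4)$. Let $\Theta$ contain a neighborhood of $0$, and take $s=T^{-1/4}$. By Proposition 1(a), every statistic $W_T(Ag)$ grows at least as fast as $T^{1/2}$ along these null values. Yet by Theorem 1(a), almost every $W_T(A_Bg)$ is bounded in probability at each fixed null point. Fixed-parameter asymptotics would not reveal that these tests have size one.*

## 3. Correct size of the Wald test whether or not BRR holds

By Theorem 1, a general remedy must use a matrix that is singular somewhere. We let it be singular only on $Z_s$, which changes neither the hypothesis nor its regular points.

For a vector $f$ of $q$ polynomials put
$$h_f=|f|^2+\det(Df\,Df').$$
This polynomial is non-negative and vanishes exactly at the singular zeros of $f$. Let $h=h_g$ and $d=\deg g_1$.

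The construction has three steps. The first makes one restriction dominate the others near $Z_s$:
$$F=(g_1,\ h^{2d}g_2,\ \dots,\ h^{2d}g_q)'.\tag{6}$$
The second mixes the restrictions:
$$H=\begin{cases}A_BF&\text{under Assumption 3(a)},\\[2pt] (F_1,\ F_2+\eta_2F_1,\ \dots,\ F_q+\eta_qF_1)'&\text{under Assumption 3(b)}.\end{cases}\tag{7}$$
Here $\eta_2,\dots,\eta_q$ are coordinates of $\theta$ that do not appear in $g$.

**Proposition 3.** *Let Assumptions 1–3 hold. In case 3(a), exclude a set of $B$ of measure zero. Then along every null sequence:*

*(a) $W_T(H)=O_p(1)$;*

*(b) $\Xi_T:=T\inf\{v'\hat V_T^{-1}v:\ DH\,v\in\mathbb RH,\ D\delta\,v=\delta\}=O_p(1)$, with all functions evaluated at $\hat\theta_T$.*

Part (a) says that divergence has been removed uniformly. Part (b) is needed only for Theorem 3.

The third step restores the $\chi^2_q$ critical value. With $k=h_H$ and a positive integer $N$, define
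$$g^*=\big(k^{2d+1}+|H|^2\big)^N H.\tag{8}$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $H$ be as in Proposition 3, and let $J\subset(0,1)$ be a compact interval of levels. There is an $N_0$, depending only on $H,\Theta,\mathcal V$ and $J$, such that for $N\ge N_0$ the $q$ polynomials $g^*$ have the following properties.*

*(a) They have the same zeros and the same regular points as $g$, and $Dg^*$ has rank $q$ almost everywhere.*

*(b) For every $\alpha\in J$,*
$$\mathrm{Sz}(g^*,c_\alpha)\le\alpha,$$
*with equality if $\Theta$ contains a regular point.*

*(c) If $\bar\theta$ is regular and $\theta_T=\bar\theta+O(T^{-1/2})$, under the null or not, then $W_T(g^*)-W_T(g)\to_p0$.*

*(d) There is a $\kappa>0$ such that $W_T(g^*)\to_p\infty$ whenever $\delta(\theta_T)\ge T^{-\kappa}$. Moreover, for every $\bar\theta\in Z$, singular or not, and almost every $\mu\in\mathbb R^p$, we have $W_T(g^*)\to_p\infty$ whenever $\theta_T=\bar\theta+s_T\mu$ with $s_T\to0$ and $\sqrt Ts_T\to\infty$.*

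The idea that a power of a restriction deflates its Wald statistic goes back to Lafontaine and White (1986). The factor in (8) confines the deflation to where it is needed. It is negligible at regular points, divides the statistic by about $(2N+1)^2$ or more near singular points, and never increases it, to first order, in between. Deflation by a constant cannot repair a divergent statistic, which is why the first two steps are needed.

Theorem 2 is an existence result. We do not compute $N_0$, and the test may be very conservative near $Z_s$. We also do not know whether Assumption 3 can be dropped without enlarging $\theta$.

Two other features of the theorem cannot be removed within the class of polynomials: the exponent $\kappa$, and the dependence on the range of levels.

**Proposition 4.** *Let $\theta=(x,y)'$, and let $\Theta$ contain a neighborhood of $0$. Let $f$ be any non-zero polynomial that vanishes on $Z$.*

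*(a) Let $g=y^2-x^{2n}(x-1)$ with $n\ge3$, and $\theta_T=(T^{-1/n},0)'$. Then $\delta(\theta_T)=T^{-1/n}$ for large $T$, but for no $c>0$ does $\Pr[W_T(f)>c]$ tend to one.*

*(b) Let $g=y(y-x^2)$. Then $\mathrm{Sz}(f,c_\alpha)>\alpha$ for all sufficiently small $\alpha$.*

The first limitation disappears if the restrictions need only be differentiable.

**Theorem 3.** *Under the conditions of Theorem 2 there is a $C^1$ map $g^\circ$ into $\mathbb R^q$, defined on a neighborhood of $\Theta$, with the same zeros and regular points there as $g$. It has properties (b) and (c) of Theorem 2, and*
$$W_T(g^\circ)\to_p\infty\quad\text{whenever}\quad \sqrt T\,\delta(\theta_T)\to\infty .$$

No test can improve on this rate in the Gaussian location model. An ordinary Wald test can therefore be uniformly valid, equivalent to the classical test at regular points, and rate-optimal against all alternatives.

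## 4. Proofs

In probabilistic statements, functions without an argument are evaluated at $\hat\theta_T$, and identities are meant to hold with probability tending to one. Let $\mathcal U$ be a closed ball that contains $\Theta$ in its interior. The letter $C$ denotes varying positive constants.

To prove a statement of the form $O_p$ or $o_p$, it suffices to find in every subsequence a further subsequence along which it holds. We pass to subsequences freely. We also use the following remark.

**(U)** If a statistic $X_T$, a function of $(T,\hat\theta_T,\hat V_T)$, is $O_p(1)$ along every null sequence, then
$$\sup_{\text{null sequences}}\limsup_T\Pr[X_T>c]\to0\qquad\text{as }c\to\infty.$$

Otherwise there are $\epsilon>0$ and, for each $n$, a null sequence with covariance $V_n$ and $\limsup_T\Pr[X_T>n]>\epsilon$. We may assume that $V_n$ converges in $\mathcal V$. Taking a suitable, sufficiently late term from each of these sequences gives a null sequence along which $X_T$ is not $O_p(1)$.

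We need four standard facts about semialgebraic sets and functions (Bochnak et al., 1998, Chapter 2; van den Dries, 1998, Chapters 4 and 7).

**(S1)** Closures and semialgebraic images do not increase dimension. For non-empty $\Sigma$, $\dim(\bar\Sigma\setminus\Sigma)<\dim\Sigma$.

**(S2)** If all fibres of a projection of $\Sigma$ have dimension at most $m$, then $\dim\Sigma$ is at most $m$ plus the dimension of the image. For any projection, the points whose fibre has dimension at least $m$ form a semialgebraic set of dimension at most $\dim\Sigma-m$.

**(S3)** A semialgebraic function on $\mathbb R^p$ is $C^1$ outside the zero set of some non-zero polynomial.

**(S4)** (Łojasiewicz inequality.) If a polynomial map $f$ has zero set $Z$, then $|f|\ge\delta^j/C$ on $\mathcal U$ for some integer $j\ge1$.

The function $\delta$ is semialgebraic and 1-Lipschitz. If it is differentiable at $\theta\notin Z$, then $D\delta=(\theta-\pi)'/\delta$, where $\pi$ is the point of $Z$ nearest to $\theta$.

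**Lemma 1.** *Let $\phi$ be a non-zero polynomial of degree $n$. Along any sequence,*
$$|\phi|\asymp_p\|\phi\|_{\theta_T,t}\ge t^n/C.$$
*If $\phi(\theta_T)=0$ for all $T$, then also $|\phi|/|D\phi|=O_p(t)$.*

**Proof.** The coefficients of degree $n$ in $\phi(\theta_T+tu)$ are $t^n$ times those of $\phi$. This gives the inequality.

The polynomials $\phi_T(u)=\phi(\theta_T+tu)/\|\phi\|_{\theta_T,t}$ lie on a finite-dimensional unit sphere. Along a subsequence they converge to a polynomial $\phi_\infty\ne0$. Then $\phi_T(Y_T)\to_d\phi_\infty(Y)$, which is non-zero almost surely.

If $\phi(\theta_T)=0$, then $\phi_\infty(0)=0$, so $\phi_\infty$ is not constant. Hence
$$\frac{|\phi|}{t|D\phi|}\to_d\frac{|\phi_\infty(Y)|}{|D\phi_\infty(Y)|}<\infty\quad\text{almost surely.}\qquad\blacksquare$$

In particular, $\hat\theta_T$ avoids the zero set of any given non-zero polynomial with probability tending to one. By (S3), $\delta$ is then differentiable at $\hat\theta_T$.

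Let $f$ be a vector of $q$ polynomials with zero set $Z$. Call a null sequence *near* for $f$ if $h_f(\theta_T)=O(t)$, and *far* for $f$ if $h_f(\theta_T)/t\to\infty$. Every null sequence has a subsequence of one of the two kinds. Along a near sequence, $h_f(\hat\theta_T)=O_p(t)$.

**Lemma 2.** *Along a far sequence put $S=[Df(\theta_T)Df(\theta_T)']^{-1/2}$ and $Q=S\,Df(\theta_T)$, so that $QQ'=I_q$. Then*
$$S\,Df=Q+o_p(1),\qquad Sf=tQY_T+o_p(t),\qquad t(1+\|S\|)\frac{|Dh_f|}{h_f}=o_p(1),\tag{9}$$
*and $W_T(f)\to_d\chi^2_q$. Further, if $v=O_p(t)$ and $Qv=tQY_T+o_p(t)$, then $D\delta\,v/\delta\to_p1$.*

**Proof.** Write $h_T=h_f(\theta_T)=\det[Df(\theta_T)Df(\theta_T)']$. Since $Df$ is bounded on $\Theta$, we have $1+\|S\|\le Ch_T^{-1/2}$, and so $t\|S\|\to0$. The first two relations in (9) follow from Taylor's formula. Substituting them in (1) gives
$$W_T(f)=(QY_T)'(QVQ')^{-1}QY_T+o_p(1)\to_d\chi^2_q .$$

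By the Cauchy–Binet formula, $h_f$ is a sum of squares of polynomials. Thus $|Dh_f|\le Ch_f^{1/2}$ on $\mathcal U$. Also $h_f(\hat\theta_T)/h_T\to_p1$. The third expression in (9) is therefore $O_p(t/h_T)=o_p(1)$.

Let $\pi$ be the point of $Z$ nearest to $\hat\theta_T$. Then $\pi-\theta_T=O_p(t)$, so $S\,Df(\pi)=Q+o_p(1)$. It follows that $Df(\pi)$ has rank $q$, and that $\hat\theta_T-\pi$ lies in its row space. Expanding around $\pi$ gives $Sf=S\,Df(\pi)(\hat\theta_T-\pi)+o_p(t)$. Hence
$$\hat\theta_T-\pi=tQ'QY_T+o_p(t).$$
Both $(\hat\theta_T-\pi)'v$ and $\delta^2$ then equal $t^2|QY_T|^2+o_p(t^2)$. Since $|QY_T|\asymp_p1$, their ratio $D\delta\,v/\delta$ tends to one. $\blacksquare$

**Proof of Proposition 1.**

Write $\partial_vA$ for the derivative of $A$ in the direction $v$. Then
$$D(Af)v=A\,Df\,v+(\partial_vA)f.\tag{10}$$

(a) If $D(Af)v=Af$, then
$$f-Df\,v=A^{-1}(\partial_vA)f,\qquad\text{so}\qquad |f-Df\,v|\le C|v|\,|f|.\tag{11}$$
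Insert the minimizer from (1) into (4).

(b) The main task is to bound the smallest singular value of $D(A_Bf)/|f|$ from below. We use a parametric transversality argument, in the manner of Thom, on the set of all limits along null sequences.

Let $U$ be the complement of the zero set in the statement. For $\theta\in U$ put
$$e(\theta)=f/|f|,\qquad \Gamma(\theta)=\{(v,\ Df\,v/|f|):v\in\mathbb R^p\}\subset\mathbb R^p\times\mathbb R^q .$$
We identify a $p$-dimensional subspace with its orthogonal projector. Then $(e,\Gamma)$ is a semialgebraic map into a compact set, although $Df/|f|$ may be unbounded.

For a unit vector $e$ define the linear map
$$\Lambda_{B,\theta,e}(v,w)=(\partial_vA_B(\theta))\,e+A_B(\theta)\,w .$$
By (10),
$$D(A_Bf)v/|f|=\Lambda_{B,\theta,e(\theta)}(v,\ Df\,v/|f|).\tag{12}$$
Call $B$ *bad* for $(\theta,e,\Gamma)$ if $\Lambda_{B,\theta,e}$ does not map $\Gamma$ onto $\mathbb R^q$.

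*Step 1: the bad values for one limit.* Let $B$ range over all of $\mathbb R^b$, where $b=(p+1)q^2$. At a given $\theta$, the matrix $A_B(\theta)$ and its $p$ partial derivatives can be prescribed arbitrarily. So $B\mapsto\Lambda_{B,\theta,e}|_\Gamma$ is an affine surjection onto the linear maps from $\Gamma$ to $\mathbb R^q$. The $q\times p$ matrices of rank less than $q$ have codimension $p-q+1$. Hence the bad $B$ form a set of dimension $b-(p-q+1)$.

*Step 2: counting the limits.* The semialgebraic set
$$\Sigma=\{(\theta,s,u,\ e(\theta+su),\ \Gamma(\theta+su)):\ \theta\in Z,\ s>0,\ \theta+su\in U\}$$
has dimension at most $(p-q)+1+p$. The set $\Sigma_0=\bar\Sigma\cap\{s=0\}$ lies in $\bar\Sigma\setminus\Sigma$. By (S1), $\dim\Sigma_0\le2p-q$.

Let $I$ be the set of pairs consisting of a point $(\theta,0,u,e,\Gamma)\in\Sigma_0$ and a $B$ that is bad for $(\theta,e,\Gamma)$. By Step 1 and (S2),
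$$\dim I\le(2p-q)+b-(p-q+1)=b+p-1 .$$
By (S2) again, for $B$ outside a set of dimension at most $b-1$, the fibre $I_B$ has dimension at most $p-1$. Fix such a $B$ that satisfies (3). The closure $E$ of the projection of $I_B$ on the coordinate $u\in\mathbb R^p$ has measure zero.

*Step 3: a uniform lower bound.* Let $K\subset\mathbb R^p\setminus E$ be compact. We claim that there is an $\epsilon>0$ with the following property. Whenever $\theta\in Z\cap\Theta$, $0<s<\epsilon$, $u\in K$ and $\vartheta=\theta+su\in U$, the $q$-th singular value of $\Lambda_{B,\vartheta,e(\vartheta)}|_{\Gamma(\vartheta)}$ is at least $\epsilon$. If not, compactness and the continuity of singular values would give a point of $I_B$ with $u\in K$, contrary to the choice of $K$.

We can choose $K$ so that its interior has $N(0,V)$-probability arbitrarily close to one. Now take $(\theta,s,u)=(\theta_T,t,Y_T)$ and use (12). Along every null sequence, $D(A_Bf)$ then has rank $q$ and a right inverse of norm $O_p(1)/|f|$.

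*Step 4: conclusion.* Let $v_0$ be the minimizer in (4), and let $\rho=t\,R_T(f)^{1/2}$. Then $|v_0|\le\rho$ and $|f-Df\,v_0|\le\rho|f|$. By (10),
$$|A_Bf-D(A_Bf)v_0|\le C\rho|f| .$$
By Step 3 there is a $v_1=O_p(\rho)$ with $D(A_Bf)(v_0+v_1)=A_Bf$. Now apply (1). $\blacksquare$

**Proof of Proposition 2.**

Let $m\ge1$ be the lowest degree that occurs in the Taylor expansion of the vector $g$ at $\bar\theta$. Put $v=(\hat\theta_T-\bar\theta)/m=O_p(t)$. By Euler's identity the terms of degree $m$ cancel in $g-Gv$, so $g-Gv=O_p(t^{m+1})$. Lemma 1, applied to a component that contains terms of degree $m$, gives $1/|g|=O_p(t^{-m})$. Insert $v$ into (4). $\blacksquare$

**Proof of Theorem 1.**

Part (a) follows from Propositions 1(b) and 2.

The polynomials $\nu$ and $\Delta$ are positive outside $Z$, and $R_T(g)=t^{-2}\nu/\Delta$. By Lemma 1,
$$R_T(g)\asymp_p\frac{\|\nu\|_{\theta_T,t}}{t^2\,\|\Delta\|_{\theta_T,t}}.\tag{13}$$
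Under BRR the right side is bounded along null sequences. Part (b) follows from Proposition 1(b) and (U).

Suppose that BRR fails. Choose $(\theta_n,s_n)$ along which $\|\nu\|_{\theta,s}/(s^2\|\Delta\|_{\theta,s})\to\infty$. Since $\|\Delta\|_{\theta,s}\ge s^{\deg\Delta}/C$, we must have $s_n\to0$. Changing $s$ by a factor of at most two changes these norms by bounded factors. We may therefore take $s_n=T_n^{-1/2}$ with increasing integers $T_n$. Then $R_{T_n}(g)\to_p\infty$ by (13), and Proposition 1(a) gives (c). $\blacksquare$

**Proof of the Corollary.**

Let $m$ be the common degree. The homogeneous parts of lowest degree of $\Delta$ and $\nu$ are $\Delta_0=\det(GG')$ and $\nu_0=g'\mathrm{adj}(GG')g$. They are non-zero by Assumption 2, and their degrees are $2q(m-1)$ and $2q(m-1)+2$.

Suppose that BRR holds. Since $Z$ is a cone, we may apply (5) at $(\epsilon\theta,\epsilon s)$ and let $\epsilon\to0$. This gives $\|\nu_0\|_{\theta,s}\le Cs^2\|\Delta_0\|_{\theta,s}$ for all $\theta\in Z$ and $0<s\le 1$. By Lemma 1,
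$$W_T(g)\le\|\hat V_T^{-1}\|\,T\nu_0/\Delta_0=O_p(1)$$
along every null sequence, contrary to the hypothesis. So BRR fails, and Theorem 1(c) applies. $\blacksquare$

**Proof of Proposition 3.**

Put $r=F/g_1$, a vector whose first entry is one. By Lemma 1, $1/g_1=O_p(t^{-d})$. We first show that for each of the two functions $\phi=g_1$ and $\phi=\delta$ there is a vector $v$ with
$$v=O_p(t),\qquad D\phi\,v=\phi,\qquad Dr\,v=O_p(t).\tag{14}$$

*Sequences that are near for $g$.* Here $h=O_p(t)$ and $g=O_p(t)$. For $i\ge2$ it follows that $F_i=O_p(t^{2d+1})$ and $DF_i=O_p(t^{2d})$. Thus
$$Dr_i=DF_i/g_1-F_i\,Dg_1/g_1^2=O_p(1).$$
Take $v=\phi\,D\phi'/|D\phi|^2$. For $\phi=g_1$ this is $O_p(t)$ by Lemma 1. For $\phi=\delta$ its length is $\delta\le t|Y_T|$. This proves (14).

*Sequences that are far for $g$.* Let $g_-=(0,g_2,\dots,g_q)'$, which is $O_p(t)$. After rows $2,\dots,q$ are divided by $h^{2d}$, the equation $DF\,v=F$ reads
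$$\big(G+2d\,g_-\,Dh/h\big)v=g .$$
Multiply by the matrix $S$ of Lemma 2 for $f=g$. By (9) the equation becomes
$$(Q+o_p(1))\,v=tQY_T+o_p(t).$$
It has a solution $v=O_p(t)$. This solution satisfies $Dg_1v=g_1$ and $Dr\,v=0$, which is (14) for $g_1$. By Lemma 2 it also satisfies $D\delta\,v/\delta\to_p1$, so a rescaling gives (14) for $\delta$.

*Conclusion under Assumption 3(b).* We have $H=g_1\,(r+\eta)$ with $\eta=(0,\eta_2,\dots,\eta_q)'$. None of $g_1,\delta,r$ depends on $\eta$. In the vector of (14), replace the coordinate that corresponds to $\eta_i$ by $-Dr_i\,v$, for each $i\ge2$. Then (14) still holds, and $D(r+\eta)v=0$. Hence
$$DH\,v=(Dg_1v/g_1)\,H .$$
The choice $\phi=g_1$ gives (a), and $\phi=\delta$ gives (b).

*Conclusion under Assumption 3(a).* Let $f=\delta F/|F|$. Choose $B$ so that Proposition 1(b) holds for both $F$ and $f$.

For $\phi=g_1$, (14) gives $DF\,v-F=g_1\,Dr\,v=O_p(t|F|)$. So $R_T(F)=O_p(1)$, and (a) follows.

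Next, $F/|F|=\pm r/|r|$ and $|r|\ge1$. The derivative of $F/|F|$ in the direction $v$ therefore has length at most $|Dr\,v|$. For $\phi=\delta$, (14) now gives $Df\,v-f=O_p(t|f|)$, so $R_T(f)=O_p(1)$.

By Proposition 1(b) there is a $\tilde v=O_p(t)$ with $D(A_Bf)\tilde v=A_Bf$. Since $A_Bf$ is a scalar function times $H$, we get $DH\,\tilde v\in\mathbb RH$. Since $|f|=\delta$, (11) gives
$$D\delta\,\tilde v=f'Df\,\tilde v/|f|=\delta\,(1+O_p(t)).$$
Rescaling $\tilde v$ gives (b). $\blacksquare$

We record three further facts about $H$.

First, $DH$ has rank $q$ almost everywhere. In case 3(a) this follows from Proposition 1(b). In case 3(b) it holds wherever $g_1\ne0$ and $Dg_1\neq0$, by inspection of the columns that correspond to $\eta$.

Second, $|H|\ge|F|/C\ge|g_1|/C$ on $\mathcal U$. Hence
$$1/|H|=O_p(t^{-d}).\tag{15}$$

Third, let $\psi$ be a positive $C^1$ function. At a point outside $Z$,
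$$DH\,v=\lambda H\iff D(\psi H)v=\ell\,\psi H,\qquad\text{where }\ \ell=\lambda+D\psi\,v/\psi .\tag{16}$$
For such a $v$ with $\ell\ne0$, formula (1) gives
$$W_T(\psi H)\le T\,v'\hat V_T^{-1}v/\ell^2.\tag{17}$$
If in addition $DH$ has rank $q$, then so does $D(\psi H)$. Indeed, its range contains $H$, and it agrees with $\psi\,DH$ modulo multiples of $H$.

**Proof of Theorem 2.**

We have $g^*=A^*g$, where the polynomial matrix $A^*$ is invertible outside $Z_s$. On $Z$ we have $Dg^*=A^*G$. So the zeros and the regular points are unchanged.

Along the sequences in (c), $\sqrt Tg=O_p(1)$ and $(A^*)^{-1}Dg^*=G+O_p(t)$, while $G$ tends to a matrix of rank $q$. Substitution in (1) proves (c).

For (b), put $M=2d+1$ and take a null sequence. Let $v$ be the minimizer that defines $W_T(H)$. Then $DH\,v=H$, and $v=O_p(t)$ by Proposition 3(a). For $\psi=(k^M+|H|^2)^N$, (16) gives
$$\ell=1+N\,\frac{2|H|^2+Mk^{M-1}Dk\,v}{k^M+|H|^2}.$$

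Suppose that the sequence is far for $H$. By (9),
$$\ell\ge1-NM|Dk\,v|/k=1-o_p(1).$$
By (17) and Lemma 2, $W_T(g^*)\le(1+o_p(1))W_T(H)$, and the right side converges in distribution to $\chi^2_q$.

Suppose that it is near for $H$. Then $k^M$ and $k^{M-1}Dk\,v$ are $O_p(t^{2d+1})$, which is $o_p(|H|^2)$ by (15). Thus $\ell\to_p2N+1$, and $W_T(g^*)\le W_T(H)/N^2$ with probability tending to one.

Every null sequence has a subsequence that attains the upper limit of the rejection probabilities and is of one of these two kinds. Therefore
$$\mathrm{Sz}(g^*,c_\alpha)\le\max\{\alpha,\ \mathrm{Sz}(H,N^2c_\alpha)\}.$$
Write $J=[\alpha_0,\alpha_1]$. By Proposition 3(a) and (U), there is an $N_0$ with $\mathrm{Sz}(H,N_0^2c_{\alpha_1})\le\alpha_0$. This proves the inequality in (b). Equality follows from (c), applied at a fixed regular point.

In both cases $\ell\ne0$ with probability tending to one. So the polynomial matrix $Dg^*$ has rank $q$ somewhere, and hence almost everywhere. This completes (a).

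For (d), note that (1) implies
$$W_T(g^*)\ge\frac{T\,|g^*|^2}{\|\hat V_T\|\,\|Dg^*\|^2}.$$
By (S4), $|g^*|\ge\delta^j/C$, so any $\kappa<1/(2j)$ will do.

Finally, let the non-zero homogeneous part of lowest degree of $u\mapsto g^*(\bar\theta+u)$ have degree $m$. It is non-zero at almost every $\mu$. For such $\mu$ we have $\hat\theta_T=\bar\theta+s_T(\mu+o_p(1))$, so $|g^*|\asymp_ps_T^m$ and $\|Dg^*\|=O_p(s_T^{m-1})$. Thus $W_T(g^*)$ is at least of order $Ts_T^2$. $\blacksquare$

**Proof of Proposition 4.**

(a) The set $Z$ consists of the origin and an infinite branch in $\{x\ge1\}$. This gives the value of $\delta(\theta_T)$. The polynomial $g$ is irreducible, because $x^{2n}(x-1)$ is not a square. Since $f$ and $g$ have infinitely many common zeros, Bézout's theorem gives $f=gf_1$ for some polynomial $f_1$.

Now $t^{-2}g(\theta_T+tu)\to u_2^2$. Normalize $f_1(\theta_T+tu)$ as in Lemma 1. Along a subsequence, suitable multiples of $f(\theta_T+tu)$ then converge to $\phi=u_2^m\phi_1(u)$, where $m\ge2$ and $\phi_1$ is not divisible by $u_2$. Hence
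$$W_T(f)\to_d\frac{\phi(Y)^2}{D\phi(Y)\,V\,D\phi(Y)'}.\tag{18}$$
The ratio $\phi/(\partial\phi/\partial u_2)$ tends to zero at any point $(u_1,0)$ where $\phi_1\ne0$. So the limit in (18) is less than $c$ with positive probability.

(b) Give $x$ weight 1 and $y$ weight 2. Let $f_m$ be the non-zero weighted homogeneous part of $f$ of lowest weight $m$. Take $\theta_T=(s,0)'\in Z$ with $s=T^{-1/4}$, so that $t=s^2$. Then
$$s^{-m}f(\theta_T+tu)\to\phi(u_2):=f_m(1,u_2).$$
This is a non-zero polynomial. It vanishes at $0$ and $1$, because $f(s,0)=f(s,s^2)=0$. Thus (18) holds again.

Let $u_*$ maximize $|\phi|$ on $[0,1]$. At $u_*$ the derivative of $\phi$ vanishes, while $\phi$ does not. The limit in (18) is therefore at least $1/[C(Y_2-u_*)^2]$ when $Y_2$ is close to $u_*$. So $\mathrm{Sz}(f,c)\ge c^{-1/2}/C$ for large $c$, whereas the $\chi_1^2$ tail decays exponentially. $\blacksquare$

**Proof of Theorem 3.**

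*Step 1: smoothing the distance.* By (S3), $\delta$ is $C^1$ outside the zeros of a polynomial $\varphi\neq0$, of degree $n$ say. Let
$$\mathcal O=\{\theta\notin Z:\ |\varphi(\theta)|<\delta(\theta)^{n+1}\}.$$
Take a smooth, locally finite partition of unity $(\zeta_i)_{i\ge0}$ on $\mathbb R^p\setminus Z$. Choose it with $\zeta_0$ supported in $\{\varphi\ne0\}$ and the other $\zeta_i$ compactly supported in $\mathcal O$.

For $i\ge1$ let $\delta_i$ be a mollification of $\delta$ such that $|\delta_i-\delta|\le\delta/2$ and $|\delta_i-\delta|\,|D\zeta_i|\le2^{-i}$ on the support of $\zeta_i$. Put $\tilde\delta=\zeta_0\delta+\sum_{i\ge1}\zeta_i\delta_i$ outside $Z$, and $\tilde\delta=0$ on $Z$.

Then $\tilde\delta$ is $C^1$ outside $Z$, with $\delta/2\le\tilde\delta\le2\delta$ and $|D\tilde\delta|\le2$. Hence $\tilde\delta^2$ is $C^1$ everywhere. Along a null sequence, $\delta^{n+1}=o_p(|\varphi|)$ by Lemma 1. So $\tilde\delta=\delta$ in a neighborhood of $\hat\theta_T$.

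*Step 2: the restrictions.* Choose $j$ and $C_0\ge1$ such that, on $\mathcal U$,
$$|H|\ge\delta^j/C,\qquad |H|^2\le C_0\tilde\delta^2 .$$
Let $M=3\max(j,d)+1$ and $N>\max(j,C_0)$. Put
$$\omega=k^M+\tilde\delta^2,\qquad \omega_1=k^M+|H|^2,\qquad g^\circ=\omega^N\omega_1^{-1/2}H,$$
with $g^\circ=0$ on $Z_s$.

Outside $Z_s$, the map $g^\circ$ is an invertible $C^1$ matrix times $g$. Since $\omega_1\ge\omega^j/C$ on $\mathcal U$, we have there $|g^\circ|\le\omega^N$ and $\|Dg^\circ\|\le C\omega^{N-j}$. So $g^\circ$ is $C^1$ in the interior of $\mathcal U$, with zero derivative on $Z_s$. The claims about zeros and regular points, and property (c), follow as in Theorem 2.

Let $\tau=\tilde\delta^2/\omega$ and $\tau_1=|H|^2/\omega_1$. Then $\tau_1\le C_0\tau$. If $DH\,v=\lambda H$ at a point of $\mathcal U\setminus Z$, the number $\ell$ in (16) is
$$\ell=(1-\tau_1)\lambda+2N\tau\,\frac{D\tilde\delta\,v}{\tilde\delta}+M\Big[N(1-\tau)-\frac{1-\tau_1}2\Big]\frac{Dk\,v}{k}.\tag{19}$$
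Here $|\lambda|\le C|v|/|H|$, and both $1-\tau$ and $1-\tau_1$ are at most $Ck^M/|H|^2$. The first and third terms of (19) are therefore bounded in absolute value by
$$C\,|v|\,k^{M-1}/|H|^3.\tag{20}$$

*Step 3: size.* Suppose that the null sequence is far for $H$. Take the minimizer $v$ that defines $W_T(H)$, so that $\lambda=1$ and $v=O_p(t)$. By (9) it satisfies $Qv=tQY_T+o_p(t)$. Lemma 2 then gives
$$\ell=1-\tau_1+2N\tau+o_p(1)\ge1+o_p(1).$$
By (17), $W_T(g^\circ)\le(1+o_p(1))W_T(H)$, and the right side converges in distribution to $\chi^2_q$.

Suppose that the sequence is near for $H$. Take the minimizer $v$ that defines $\Xi_T$, which is $O_p(t)$ by Proposition 3(b). By (15), $\tau\to_p1$, and the bound (20) is $O_p(t^{M-3d})=o_p(1)$. Thus $\ell\to_p2N$, and $W_T(g^\circ)\le\Xi_T/N^2$ with probability tending to one.

The statistic $\Xi_T$ does not depend on $N$. By (U), property (b) follows for large $N$, as in Theorem 2.

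*Step 4: power.* We show that in (19), at every $\theta\in\mathcal U\setminus Z$,
$$|\ell|\le C|v|/\delta.\tag{21}$$
The second term of (19) satisfies this bound by Step 1. Let $\epsilon>0$ be a small constant.

If $\delta\ge\epsilon k$, then (20) is at most $C|v|\delta^{M-1-3j}\le C|v|$. This gives (21).

If $\delta<\epsilon k$, the third term is at most $C|v|/k\le C|v|/\delta$. It remains to bound $\lambda$. Let $\pi$ be a point of $Z$ nearest to $\theta$. For small $\epsilon$ we have $k(\pi)\ge k(\theta)/2>0$. So $DH(\pi)$ has rank $q$, and $\theta-\pi$ lies in its row space. The matrix $S=[DH(\pi)DH(\pi)']^{-1/2}$ satisfies
$$\|S\|\,\delta\le Ck(\theta)^{-1/2}\,\epsilon k(\theta)\le C\epsilon .$$
For small $\epsilon$, Taylor's formula at $\pi$ now gives $|SH(\theta)|\ge\delta/2$ and $\|S\,DH(\theta)\|\le2$. Hence $|\lambda|\le4|v|/\delta$, which proves (21).

By (16), every solution $v$ of $Dg^\circ v=g^\circ$ has $DH\,v\in\mathbb RH$ and $\ell=1$. By (21) it has $|v|\ge\delta/C$. Therefore, whenever $\hat\theta_T$ lies in the interior of $\mathcal U$,
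$$W_T(g^\circ)\ge\frac{T\,\delta(\hat\theta_T)^2}{C\,\|\hat V_T\|}.$$
Since $\sqrt T\,\delta(\hat\theta_T)\ge\sqrt T\,\delta(\theta_T)-|Y_T|$, the theorem follows. $\blacksquare$

## References

Andrews, D.W.K. and P. Guggenberger, 2010, Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap, *Econometric Theory* 26, 426–468.

Andrews, I. and A. Mikusheva, 2016, A geometric approach to nonlinear econometric models, *Econometrica* 84, 1249–1264.

Bei, X. and M. Navjeevan, 2026, Inference under first-order degeneracy, arXiv:2602.07377.

Bochnak, J., Coste, M. and M.-F. Roy, 1998, *Real Algebraic Geometry*, Springer, Berlin.

van den Dries, L., 1998, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.

Drton, M. and H. Xiao, 2016, Wald tests of singular hypotheses, *Bernoulli* 22, 38–59.

Dufour, J.-M., 1997, Some impossibility theorems in econometrics with applications to structural and dynamic models, *Econometrica* 65, 1365–1387.

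Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2013, Wald tests when restrictions are locally singular, arXiv:1312.0569.

Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2019, A technical note on divergence of the Wald statistic, arXiv:1906.05951.

Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2025, Wald tests when restrictions are locally singular, *Annals of Statistics* 53, 457–476.

Dufour, J.-M. and P. Valéry, 2016, Rank-robust regularized Wald-type tests, working paper.

Gaffke, N., Heiligers, B. and R. Offinger, 2002, On the asymptotic null-distribution of the Wald statistic at singular parameter points, *Statistics & Decisions* 20, 379–398.

Gaffke, N., Steyer, R. and A.A. von Davier, 1999, On the asymptotic null-distribution of the Wald statistic at singular parameter points, *Statistics & Decisions* 17, 339–358.

Gregory, A.W. and M.R. Veall, 1985, Formulating Wald tests of nonlinear restrictions, *Econometrica* 53, 1465–1468.

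Lafontaine, F. and K.J. White, 1986, Obtaining any Wald statistic you want, *Economics Letters* 21, 35–40.

Lütkepohl, H. and M.M. Burda, 1997, Modified Wald tests under nonregular conditions, *Journal of Econometrics* 78, 315–332.

Phillips, P.C.B. and J.Y. Park, 1988, On the formulation of Wald tests of nonlinear restrictions, *Econometrica* 56, 1065–1083.

Sturma, N., Drton, M. and D. Leung, 2024, Testing many constraints in possibly irregular models using incomplete U-statistics, *Journal of the Royal Statistical Society B* 86, 987–1012.

Yamashita, N. and M. Fukushima, 2001, On the rate of convergence of the Levenberg–Marquardt method, *Computing Supplementum* 15, 239–249.
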